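# Finite or Logarithmic Regret: A Sharp Threshold for Channel Access with Imperfect Sensing of Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user senses $N$ channels with imperfect detectors and accesses at most $K$ of them, without knowing the primary traffic statistics. With memoryless traffic, its regret is known to be finite. We determine the optimal order of regret for almost every choice of positively correlated Markov traffic. Each channel has a belief dimension $d_i$, an explicit function of its parameters and of the entropy rate of its sensing results. If every two channels that can tie for access satisfy $d_i+d_j<1$, a rule based on sample means has finite regret, even when no gap separates good decisions from bad ones. If some such pair satisfies $d_i+d_j>1$, every rule has at least logarithmic regret, and the same rule attains this order. Both cases occur on open sets of parameters. In particular, detectors whose two error probabilities are at most $0.1$ give finite regret for almost all such traffic.

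***Keywords*** – Cognitive radio; imperfect sensing; hidden Markov model; regret; Blackwell measure.

## I. Introduction

A secondary user that does not know the primary traffic statistics must learn them while it transmits. Its loss until Slot $t$, relative to a genie that knows the statistics, is the *regret* $R(t)$. When only some channels can be sensed, the regret is logarithmic [1]. Zhang, Jiang, Tan and Slevinsky [2], building on [3], showed that sensing all channels makes the regret *finite*, even with imperfect sensing. They assume that occupancy is independent across slots. The posterior probability that a channel is free, called its *belief*, then takes only two values. So every wrong decision is separated from the right one by a fixed gap.

Primary traffic is bursty, and the standard model for it is a two-state Markov chain seen through a noisy detector [4]. The belief then takes uncountably many values, and the gap can vanish. For Markov channels with perfect sensing, logarithmic or nearly logarithmic regret has been obtained by reducing the problem to a discrete family of policies [5], [6]. For bandits driven by a hidden Markov chain, the bounds against a belief-based genie in [7], [8] are polynomial in $t$. Goldenshluger and Zeevi [9] showed that regret with side observations is governed by the probability of near ties, on which they impose a margin assumption. Here that probability is determined by the model. It depends on the fine structure of the stationary law of the belief, the *Blackwell measure* [10], which is often fractal [11], [12].

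We determine when finite regret survives channel memory, with no gap or margin assumption. Section II defines the belief dimension $d_i$ and what it means for two channels to compete. Up to a null set of traffic parameters, there are two cases:

- Case I: every competing pair has $d_i+d_j<1$. The optimal regret is finite.
- Case II: some competing pair has $d_i+d_j>1$. The optimal regret has order $\ln t$.

Case II uses a theorem of Usuki [13], stated in Appendix B. It also uses $L^1$ estimates of frequency pieces, a method by which Algom, Rodriguez Hertz and Wang [14] and Jin and Sahlsten [15] prove absolute continuity of convolutions and projections of fractal measures. Absolute continuity alone does not decide our problem. We need the density of a difference of beliefs at the single point zero, while both the beliefs and their probabilities vary with the unknown parameters.

Sections II and III treat the two cases. Section IV evaluates the threshold for concrete detectors, and Section V concludes.

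## II. Case I: with Total Belief Dimension below One

### A. System Model

Fix $1\le K<N$. The state $S_i(t)$ of Channel $i$ is $1$ (free) or $0$ (busy). The channels are independent stationary Markov chains. Channel $i$ is free with probability $a_i$ after a busy slot and with probability $b_i$ after a free slot. The unknown parameter is $\Theta=(\theta_1,\dots,\theta_N)$, where
$$\theta_i=(a_i,b_i)\in\Omega=\{(a,b):0<a<b<1\}.$$
Put $\lambda_i=b_i-a_i$. The free probability is $p_i=a_i/(1-\lambda_i)$. "Almost every" refers to Lebesgue measure.

In each slot all channels are sensed, and $X_i(t)=1$ means "sensed free". Given the states, sensing errors are independent. The detection and false-alarm probabilities are known, and are arbitrary numbers with $0<P_f^i<P_d^i<1$.

The user accesses at most $K$ sensed-free channels and earns one unit for each that is free. A *rule* makes this choice, possibly at random, from the sensing results so far. As in the full sensing rules of [2], acknowledgments are not used.

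The genie knows $\Theta$ and accesses the (at most $K$) sensed-free channels with the largest beliefs
$$m_i(t)=\mathrm{Prob}\big(S_i(t)=1\mid X_i(1),\dots,X_i(t)\big).$$
This is optimal because access does not affect the observations. The regret $R(t)$ is the genie's expected reward until Slot $t$ minus that of the rule. It is nondecreasing.

### B. Belief Dimension

Consider one channel and drop its index. Let $e_s(x)=\mathrm{Prob}(X=x\mid S=s)$. A result $x$ changes the belief $m$ to
$$\phi_x(m)=\frac{e_1(x)(a+\lambda m)}{e_1(x)(a+\lambda m)+e_0(x)(1-a-\lambda m)}.$$
We list results with the most recent first. For a binary word $w$ of length $n$, put $\phi_w=\phi_{w_1}\circ\cdots\circ\phi_{w_n}$. An infinite history $\omega$ gives the belief $\Pi(\omega)=\lim_n\phi_{\omega_1\dots\omega_n}(p)$. The set of histories beginning with $w$ is $[w]$. A random history has the stationary law.

Let $h$ be the entropy rate of the sensing results in nats, and let $f=\mathrm{Prob}(X=1)$. The *belief dimension* is
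$$d=\frac h\chi,\qquad \chi=-\ln\lambda-f\ln[(1-P_d)(1-P_f)]-(1-f)\ln[P_dP_f]-2h. \tag{1}$$
Appendix A shows that $\chi>0$ is the exponential rate at which the belief forgets its initial value.

Let $\Lambda_i=\{\Pi_i(\omega):\omega_1=1\}$, the compact set of beliefs that Channel $i$ can have when sensed free. Channels $i\ne j$ *compete* if some point of $\Lambda_i\cap\Lambda_j$ is smaller than $\max\Lambda_l$ for at least $K-1$ channels $l\notin\{i,j\}$. For $K=1$ this just means $\Lambda_i\cap\Lambda_j\ne\emptyset$.

The chain $(S,X)$ has positive transition probabilities, so $h$ is real analytic on $\Omega$ [16]. Thus $d$ is analytic. It is positive and tends to $0$ as $\lambda\to0$, so it is not constant. Hence $d_i+d_j=1$ only on a null set, and Cases I and II cover almost every $\Theta$.

### C. Channel Access Rule

**Algorithm 1.** Start with $\hat\theta_i=(1/3,2/3)$. In Slot $t$:

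1. Sense all channels, and put $U_i(t)=(X_i(t)+P_d^i-1)/(P_d^i-P_f^i)$.
2. If $t\in\{4,8,16,\dots\}$, put $n=t/2$ and
$$\hat p_i=\frac1n\sum_{k=1}^nU_i(k),\quad \hat q_i=\frac1{n-1}\sum_{k=1}^{n-1}U_i(k)U_i(k+1),\quad \hat\theta_i=\Big(\frac{\hat p_i-\hat q_i}{1-\hat p_i},\frac{\hat q_i}{\hat p_i}\Big).$$
If this does not define a point of $\Omega$, use $(1/3,2/3)$.
3. Compute each belief from all results so far, using $\hat\theta_i$ in place of $\theta_i$.
4. Access the (at most $K$) sensed-free channels with the largest computed beliefs.

Beliefs are recomputed from the start only when the estimate changes, so the amortized work per slot is $O(N)$.

**Theorem 1.** *For almost every $\Theta$ in Case I, Algorithm 1 has $\sup_tR(t)<\infty$.*

*Proof:* See Appendix A.

The memoryless model of [2] is the boundary $\lambda_i=0$, where all belief dimensions vanish.

## III. Case II: with Total Belief Dimension above One

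The parameters can be learned to accuracy $\delta$ in about $\delta^{-2}$ slots. Until then, each tie of width $\delta$ costs about $\delta$. If such ties have probability of order $\delta$, each dyadic scale contributes a constant to the regret. The next theorem shows that this happens in Case II wherever a tie is possible.

**Theorem 2.** *For almost every $(\theta_i,\theta_j)$ with $d_i+d_j>1$, the difference $D=\Pi_i(\omega^i)-\Pi_j(\omega^j)$ satisfies $\mathrm{Prob}(|D|\le\delta)=O(\delta)$. Moreover, for all words $w,v$ such that $D$ vanishes somewhere on $[w]\times[v]$,*
$$\liminf_{\delta\to0}\ \delta^{-1}\,\mathrm{Prob}\big(|D|\le\delta,\ \omega^i\in[w],\ \omega^j\in[v]\big)>0.$$

*Proof:* See Appendix B.

**Theorem 3.** *(a) Every rule has $\liminf_{t\to\infty}R(t)/\ln t>0$ for almost every $\Theta$ in Case II.*

*(b) Algorithm 1 has $R(t)=O(\ln t)$ for almost every $\Theta$.*

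*Proof:* See Appendix C.

The null set in (a) must depend on the rule, since a rule that always assumes one value of $\Theta$ has zero regret there.

## IV. Performance Evaluation

The threshold can often be checked without computing $h$. By (1), $d<1/2$ is equivalent to
$$4h<-\ln\lambda-f\ln[(1-P_d)(1-P_f)]-(1-f)\ln[P_dP_f]. \tag{2}$$

**Corollary.** *If $P_d^i\ge0.9$ and $P_f^i\le0.1$ for all $i$, then Algorithm 1 has finite regret for almost every $\Theta$, for all $N$ and $K$.*

*Proof:* The right side of (2) is at least $(1-\lambda)+\ln10$. Consecutive states differ with probability $2p(1-p)(1-\lambda)\le(1-\lambda)/2$. So consecutive results differ with probability $\epsilon\le0.18+0.41(1-\lambda)$. With $H_b$ the binary entropy,
$$4h\le4H_b(\epsilon)\le4\ln\tfrac32+4\epsilon\ln2\le2.13+1.14(1-\lambda)<\ln10+(1-\lambda).$$
Thus every $d_i<1/2$, and Theorem 1 applies. ∎

Next take $N=2$ and $K=1$, with a common detector and with $\theta_1,\theta_2$ near $(0.05,0.95)$. Let $m_-<m_+$ be the fixed points of $\phi_0,\phi_1$. If $\phi_0(m_+)>\phi_1(m_-)$, the two images of $[m_-,m_+]$ cover it, so $\Lambda=[\phi_1(m_-),m_+]$. In terms of the odds $O_\pm=m_\pm/(1-m_\pm)$, this condition reads
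$$\frac{O_+}{O_-}>\Big(\frac{P_d(1-P_f)}{P_f(1-P_d)}\Big)^2 .$$
Its two sides are about $23100$ and $6561$ for $(P_d,P_f)=(0.9,0.1)$, and about $1510$ and $87$ for $(0.8,0.3)$. With either detector, the channels therefore compete throughout a neighborhood, and there is no gap.

The first detector gives finite regret almost everywhere, by the Corollary. The second is the homogeneous detector simulated in [2]. For it, $4h\ge4H(X\mid S)>2.2$, while the right side of (2) is below $1.8$. So on the same channels, every rule has at least logarithmic regret almost everywhere in that neighborhood.

## V. Conclusion

With full but imperfect sensing of Markov channels, the optimal regret is almost always finite or logarithmic. The belief dimensions of the competing channels decide which, and one rule attains the optimal order in both cases. Our constants depend on $\Theta$ and are not explicit. The best constant in Case II, negatively correlated traffic, and rules that use acknowledgments remain open.

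## Appendix A: Proof of Theorem 1

In all appendices, $c,C>0$ and $\rho<1$ are constants that may change from line to line. They are locally uniform in the parameters, except when they come from an almost-everywhere statement. We write $x\asymp y$ for $cy\le x\le Cy$.

### 1) Properties of the belief

Let $P$ be the law of a history, $P(w)=P([w])$, and $P^w$ the conditional law of the continuation of $w$. Let $r(w)$ be the length of $\phi_w([0,1])$. Put
$$T=\begin{pmatrix}1-a&1-b\\a&b\end{pmatrix},\qquad E_x=\mathrm{diag}(e_0(x),e_1(x)),\qquad A_w=E_{w_1}T\cdots E_{w_n}T,$$
and $Z_w(m)=(1,1)A_w(1-m,m)^\top$. Direct calculation gives
$$P(w)=Z_w(p),\quad Z_{wv}=(Z_w\circ\phi_v)Z_v,\quad \phi_w'=\frac{\det A_w}{Z_w^2},\quad r(w)=\frac{\det A_w}{Z_w(0)Z_w(1)}. \tag{3}$$

Since $T$ is positive, $Z_w(0)\asymp Z_w(1)$. Since $Z_w$ is affine, $\ln Z_w$ is $C$-Lipschitz. In the log-odds coordinate $z$, the map $\phi_x$ is a constant plus $\ln\frac{a+be^z}{1-a+(1-b)e^z}$. This function has bounded range and derivative in $(0,\rho]$. These observations give the following facts.

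**(F1)** We have $P(wv)\asymp P(w)P(v)$, $r(wv)\asymp r(w)r(v)$, and $\phi_w'\asymp r(w)\asymp\det A_w/P(w)^2$. The function $\ln\phi_w'$ is $C$-Lipschitz. Also $P(w)\ge c^{|w|}$ and $c^{|w|}\le r(w)\le C\rho^{|w|}$.

**(F2)** We have $dP^w/dP=Z_w(\Pi)/Z_w(p)\asymp1$. By (3), $dP^{wv}/dP^v=1+O(r(v))$.

**(F3)** The log-odds maps remain contractions of a thin complex neighborhood of a real interval when $\theta$ is slightly complex. So $\phi_w(m)$, $\phi_w(p)$ and $\Pi(\omega)$ are locally holomorphic in $\theta$, with bounds independent of $w,m,\omega$. By Cauchy's estimates, their derivatives of any fixed order are bounded. Those of $\Pi$ differ by at most $C\rho^n$ between histories that share $n$ initial symbols.

**(F4)** Changing $\theta$ by $\epsilon$ changes $P(v)$, $r(v)$ and $P^w([v])$ by factors at most $e^{C\epsilon|v|}$. Indeed, $Z_v$ is a product of $|v|$ one-step probabilities, each bounded below and Lipschitz in $\theta$. Since a two-state chain is reversible, $P^w([v])$ is also such a product.

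**(F5)** Along the line $\theta(u)=\theta+(u,u)$, we have $c\le\partial_u\Pi(\omega)\le C$. This holds because $\lambda$ is constant on the line and $\phi_x$ increases in $a+\lambda m$ with derivative at least $c$. A subscript $u$ will refer to the parameter $\theta(u)$.

**(F6)** If a function $F$ of $n$ consecutive results changes by $O(1)$ when one result changes, then $Ee^{x(F-EF)}\le e^{Cnx^2}$ for all real $x$. Indeed, two copies of $(S,X)$ couple in geometric time, so the Doob martingale of $F$ has bounded increments, and the Azuma–Hoeffding bound applies.

By (F1), (F6) applies to $\ln P(w)$ and $\ln r(w)$. For a random word of length $n$, their means are $-nh+O(1)$ and $-n\chi+O(1)$. In particular $\chi>0$, and for $s\in[0,1]$ and $q\in[0,2]$,
$$\sum_{|w|=n}P(w)^qr(w)^{s(1-q)}\le C\exp\big(-n(q-1)(h-s\chi)+Cn(q-1)^2\big). \tag{4}$$

To *extend $w$ to scale $\delta$* means to partition $[w]$ by the shortest extensions with $r\le\delta$. If $r(w)\ge c\delta$, these have $r\asymp\delta$.

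For two channels, we mark the second by a tilde and put $D_u=\Pi_u(\omega)-\tilde\Pi(\tilde\omega)$.

### 2) Near ties are rare

**Lemma 1.** *For almost every $(\theta,\tilde\theta)$ with $d+\tilde d<1$, we have $\sum_{k\ge0}2^k\,\mathrm{Prob}(|D|\le2^{-k})<\infty$.*

*Proof:* Fix any pair with $d+\tilde d<1$. Choose $s>d$ and $\tilde s>\tilde d$ with $s+\tilde s<1$. For $q<1$ close to $1$, (4) decays exponentially for both channels.

Let $P^*(w)$ and $r^*(w)$ be the suprema of $P_u(w)$ and $r_u(w)$ over a short interval $J$ around $0$. By (F4), the sum of $P^*(w)^qr^*(w)^{s(1-q)}$ over all words is finite. Partition the histories at scale $\delta$, using $r^*$ and $\tilde r$. The resulting words satisfy
$$\sum_wP^*(w)^q\le C\delta^{-s(1-q)},\qquad\sum_v\tilde P(v)^q\le C\delta^{-\tilde s(1-q)}.$$
By (F5), the set of $u$ for which $|D_u|\le\delta$ somewhere on a given $[w]\times[v]$ has measure at most $C\delta$. Since $x\mapsto x^q$ is subadditive,
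$$\int_J\big(\delta^{-1}\mathrm{Prob}_u(|D_u|\le\delta)\big)^q\,du\le C\delta^{(1-q)(1-s-\tilde s)}.$$
Sum over $\delta=2^{-k}$. For almost every $u\in J$, the $q$th powers of the terms in the lemma are summable, and hence so are the terms. Fubini's theorem finishes the proof. ∎

### 3) From near ties to regret

For stationary histories, let $\Gamma$ be the difference between the $K$th and $(K+1)$th largest beliefs of sensed-free channels. Put $\Gamma=\infty$ if at most $K$ channels are sensed free. Let $M(\delta)=\mathrm{Prob}(\Gamma\le\delta)$.

Consider a slot $t\in[2n,4n)$, whose estimate uses the first $n$ slots. Since $E[U_i\mid S_i]=S_i$, the means of $\hat p_i$ and $\hat q_i$ are $p_i$ and $p_ib_i$. Let $\epsilon_t$ be $t^{-1/2}$ plus the largest error of these sample means. By (F6),
$$\mathrm{Prob}(\epsilon_t>x)\le Ce^{-ctx^2}.$$
By (F3), every computed belief is within $C\epsilon_t$ of the true one; this is trivial when $\epsilon_t\ge c$. So the loss is at most $C\epsilon_t$, and it is zero unless the true gap is at most $C\epsilon_t$.

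The last $t-n\ge t/2$ results determine the true beliefs within $C\rho^{t/2}$. By (F1), conditioning on the first $n$ results multiplies their law by at most $C$. Thus the expected loss is at most
$$C\,E[\epsilon_tM(C\epsilon_t)]\le Ce^{-ct}+C\sum_{0\le k\le\log_4t}2^{-k}M(2^{-k})e^{-ct4^{-k}}.$$
Summing over slots gives
$$R(t)\le C+C\sum_{0\le k\le\log_4t}2^kM(2^{-k}). \tag{5}$$

Finally, $\max\Lambda_l=\Pi_l(11\cdots)$ is strictly increasing along the lines in (F5). So for almost every $\Theta$, it differs from $\min(\Lambda_i\cap\Lambda_j)$ whenever $i,j,l$ are distinct and this intersection is nonempty.

For such $\Theta$, suppose Channels $i,j$ can hold ranks $K,K+1$ with an arbitrarily small gap. By compactness, $\Lambda_i\cap\Lambda_j\neq\emptyset$, and $K-1$ other channels have $\max\Lambda_l\ge\min(\Lambda_i\cap\Lambda_j)$. The inequalities are strict, so $i,j$ compete. Hence, for small $\delta$,
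$$M(\delta)\le\sum_{i,j\text{ compete}}\mathrm{Prob}(|\Pi_i-\Pi_j|\le\delta). \tag{6}$$
Lemma 1, (5) and (6) prove Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Lemma 2 bounds the concentration of one belief. Lemma 3 shows that the slopes of the maps $\phi_w$ are spread out. Lemma 4 combines these facts to smooth the law of $D$. The last two steps transfer this smoothness to the parameter and prove positivity.

### 1) Concentration of one belief

Let $\mu_\theta$ be the law of $\Pi$. For $q>1$ put $V_\theta(\delta)=\sum_k\mu_\theta([k\delta,(k+1)\delta))^q$. The *$L^q$ spectrum* of a measure is $\tau(q)=\liminf_{\delta\to0}\ln V(\delta)/\ln\delta$, with $V$ formed from that measure.

**Usuki's theorem** [13, Theorem 1.8]. *Let $\{B_x\}$ be a finite family in $SL_2(\mathbb R)$ with positive probability weights $\pi_x$. Suppose that:*

- *the norms of its products grow uniformly exponentially;*
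- *its attractor in the projective line is not a point;*
- *for some $c>0$ and every $n$, products along distinct words of length $n$ are at distance at least $c^n$ in a left-invariant Riemannian metric.*

*Let $\tau_*(q)$ be the zero of $y\mapsto\lim_n n^{-1}\ln\sum_{|w|=n}\pi_w^q\|B_w\|^{2y}$. Then the stationary measure has $\tau(q)=\min\{\tau_*(q),q-1\}$, either for all $q>1$ or for $1<q<q_0$. In the latter case, $\tau(q)=\alpha q$ for all $q\ge q_0$, with a constant $\alpha\in(0,1)$.*

**Lemma 2.** *For almost every $\theta_0$ and every $0<s<\min\{1,d(\theta_0)\}$, there are $q>1$ and a neighborhood of $\theta_0$ on which $V_\theta(\delta)\le C\delta^{s(q-1)}$ for all $\delta\le1$.*

*Proof:* *Separation.* We follow [17], [18]. Fix $a$, and consider the analytic functions $G(b)=\Pi(\omega)-\Pi(\omega')$ with $\omega_1\ne\omega_1'$. None vanishes identically, since each has a nonzero limit as $b\downarrow a$. By (F3) they form a compact family. So on a compact interval of $b$, there is $k$ such that $\max_{l\le k}|G^{(l)}|\ge c$ for all of them. The sublevel estimate [17, Sec. 5.4] then gives $\mathrm{Leb}\{|G|\le\epsilon\}\le C\epsilon^{c}$.

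Put $m_0=\Pi(00\cdots)$. By the Borel–Cantelli lemma, for almost every $b$ there is $c>0$ with
$$|\phi_w(m_0)-\phi_{w'}(m_0)|\ge c^n$$
for all $n$ and all words of length $n$ with different first symbols. By (F1), a common prefix only changes $c$. Hence the matrices $B_w=A_w/\sqrt{\det A_w}$ satisfy the separation hypothesis. The other hypotheses hold because $\|B_w\|^2\asymp1/r(w)$ and $\phi_0<\phi_1$. Fix such a $\theta_0$, and write $\mu=\mu_{\theta_0}$.

*A crude bound.* Choose $L$ so that $\phi_{0^L}([0,1])$ and $\phi_{1^L}([0,1])$ are disjoint. Let $I$ be an interval. If $r(w)\ge C|I|$, one of the continuations $0^L,1^L$ of $w$ forces $\Pi\notin I$, and it has conditional probability at least $c$. Applying this to successive blocks gives $\mu(I)\le C|I|^{\alpha_0}$ for some $\alpha_0>0$.

*Independent blocks.* The use of $L^q$ bounds for blocks follows an idea of [19]. Let $\mu_n$ be the law of $\Pi$ when successive blocks of length $n$ are independent, each with law $P$. By (F1), the two laws of a word of length $k$ agree within a factor $C^{1+k/n}$. Partitioning at scale $|I|$ gives
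$$\mu(I)\le C|I|^{-C/n}\mu_n(3I),\qquad\mu_n(I)\le C|I|^{-C/n}\mu(3I), \tag{7}$$
where $3I$ is the concentric closed interval of triple length. So for large $n$, we have $\mu_n(I)\le C|I|^{\alpha_0/2}$. If the second alternative of Usuki's theorem holds for $\mu_n$, letting $q\to\infty$ therefore shows $\alpha\ge\alpha_0/2$.

Choose $s<s'<\min\{1,d\}$. Fix $q\in(1,1+\alpha_0/2)$ so that (4), with $s'$, tends to zero. Norms are submultiplicative, so the family $\{B_w\}_{|w|=n}$ with weights $P(w)$ has $\tau_*(q)\ge s'(q-1)$ for large $n$. In either alternative, $\mu_n$ has $\tau(q)\ge s'(q-1)$. Letting $n\to\infty$ in (7) gives the same bound for $\mu$.

*Uniformity.* As in [20], we claim that near $\theta_0$,
$$V_\theta(\delta\delta')\le C_1V_\theta(\delta)V_\theta(\delta'). \tag{8}$$
Assign each $\delta\delta'$-grid interval $I$ to a $\delta$-grid interval $J$ that it meets. The words $w$ at scale $\delta$ whose images meet $3J$ have total probability at most $\mu_\theta(7J)$. By (F2) and Jensen's inequality,
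$$\mu_\theta(I)^q\le C\mu_\theta(7J)^{q-1}\sum_wP(w)\,\mu_\theta(\phi_w^{-1}I)^q.$$
For each $w$, the sets $\phi_w^{-1}I$ are disjoint intervals of length at most $C\delta'$. Summing over $I$ and then over $J$ proves (8).

Now choose $\delta_0<1$ with $C_1V_{\theta_0}(\delta_0)<\delta_0^{s(q-1)}$. The measure $\mu_\theta$ is weakly continuous in $\theta$, and $\mu$ has no atoms. So this inequality persists near $\theta_0$. Iterating (8) proves the lemma. ∎

### 2) Distribution of slopes

The next proof is an elementary form of Dolgopyat's cancellation argument [21].

**Lemma 3.** *Fix a word $w$ and $m\in[0,1]$. Let $y$ be a random word of length $\ell$ with law $P$, and put $Y=\ln\phi_{wy}'(m)$. Then $\mathrm{Prob}(Y\in I)\le C|I|$ for every interval with $|I|\ge\exp(-\ell^{1/3})$. The constant is independent of $w,m,\ell$.*

*Proof:* Consider a word $w'xzx'w''$ with two variable symbols $x,x'$, and write $Z_{xx'}$ for its value of $Z(m)$. Then $Z_{xx'}=\mathbf l^\top E_xTA_zE_{x'}\mathbf k$, where each of the positive vectors $\mathbf l,\mathbf k$ has comparable entries. Taking determinants,
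$$Z_{00}Z_{11}-Z_{01}Z_{10}=l_0l_1k_0k_1(P_d-P_f)^2\lambda\det A_z.$$
Also $Z_{xx'}\asymp l_0k_0P(z)$. By (3) and (F1), the mixed difference of the log-derivative in $x,x'$ therefore has absolute value
$$2\ln\frac{Z_{00}Z_{11}}{Z_{01}Z_{10}}\asymp r(z). \tag{9}$$

We may assume that $\ell$ is large. Let $1\le|\xi|\le\exp(\ell^{1/3})$. Cut $y$ into blocks of length $2L$ and a remainder, where $L=\lfloor\sqrt\ell\rfloor$. Write the start of each block as $xzx'$, where $z$ is the shortest word with $r(z)\le c_1/|\xi|$ and $c_1$ is a small constant. Call $x,x'$ the *switches* of the block. Both lie in its first half, since $|z|\le C\ell^{1/3}$.

The positions of the switches do not depend on their values. Condition on the hidden states and on all other symbols. The switches are then independent, and each takes either value with probability at least $c$.

Let $Y_j$ be the change in $Y$ caused by the switches of block $j$ when all other switches are $0$. Switches in different blocks are separated by at least $L$ symbols. So (9) and telescoping give
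$$Y=\text{const}+\sum_jY_j+O(\ell^2\rho^L).$$
By (9), the mixed difference of $\xi Y_j$ has absolute value in $[c,1]$. The four values of $e^{\mathrm i\xi Y_j}$ thus have diameter at least $c$, and $|Ee^{\mathrm i\xi Y_j}|\le1-c$. Multiplying over blocks gives $|Ee^{\mathrm i\xi Y}|\le Ce^{-c\sqrt\ell}$. The lemma now follows from Esseen's inequality
$$\mathrm{Prob}(Y\in I)\le C|I|\int_{|\xi|\le1/|I|}|Ee^{\mathrm i\xi Y}|\,d\xi.\qquad∎$$

### 3) Smoothing at a fixed parameter

If $d+\tilde d>1$, then $\min\{1,d\}+\min\{1,\tilde d\}>1$. So almost all such pairs are covered by countably many neighborhoods on which Lemma 2 holds with $s+\tilde s>1$. We work in one of them.

Fix an even smooth probability density $\psi$, supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Write $\psi_\delta(x)=\psi(x/\delta)/\delta$. Put $g=\psi_{1/2}-\psi$, and define $g_\delta$ in the same way. Let $\nu_{w,v}$ be the law of $D$ given $[w]\times[v]$.

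**Lemma 4.** *If $r(w)\asymp\tilde r(v)\asymp\eta$ and $\delta=\eta2^{-k}$ with $k\ge0$, then $\|g_\delta*\nu_{w,v}\|_1\le C\exp(-ck^{1/4})$.*

*Proof:* We may assume that $k$ is large. Put $Q=\exp(k^{1/4})$ and $\ell=\lfloor c_2k\rfloor$. Here $c_2$ is so small that $r(wy)\ge c\eta2^{-k/2}$ for all words $y$ of length $\ell$.

Extend each $wy$ to words $wyz$ at scale $\delta Q$, and extend $v$ to words $\bar v$ at the same scale. Then $|z|\le Ck$ and $r(z)\le CQ2^{-k/2}$. The measure $\nu_{w,v}$ is a mixture of the $\nu_{wyz,\bar v}$, in which $(y,z)$ has weight at most $CP(y)P(z)$.

Let $\sigma$ be the law of $(\phi_z(\Pi)-\phi_z(0))/r(z)$ under $P^z$. Let $\tilde\sigma$ be the law of $-(\tilde\phi_{\bar v}(\tilde\Pi)-\tilde\phi_{\bar v}(0))/(\delta Q)$ under $\tilde P^{\bar v}$. Neither depends on $y$. Write $\sigma_\zeta$ for the image of $\sigma$ under multiplication by $\zeta$, and put
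$$H(\zeta)=\|g_{1/Q}*\sigma_\zeta*\tilde\sigma\|_1,\qquad\zeta_y=\frac{\phi_{wy}'(\phi_z(0))\,r(z)}{\delta Q}.$$
For the pairs $(y,z)$ that occur, $\zeta_y$ lies in a fixed compact interval $I_0\subset(0,\infty)$.

Linearizing $\phi_{wy}$ at $\phi_z(0)$ moves points by at most $C\delta Qr(z)$, by (F1). Replacing $P^{wyz}$ by $P^z$ costs $Cr(z)$ in total variation, by (F2). The $L^1$ norm is unchanged when the measure and the kernel are rescaled together. Hence
$$\|g_\delta*\nu_{wyz,\bar v}\|_1\le H(\zeta_y)+CQ^22^{-k/2}.$$
The function $H$ is $CQ$-Lipschitz. For fixed $z,\bar v$, apply Lemma 3 to cells of $I_0$ of length about $Q^{-2}$. This gives
$$\sum_{y:\,\zeta_y\in I_0}P(y)H(\zeta_y)\le C\int_{I_0}H+\frac CQ.$$
Since $\sum_{|z|\le Ck}P(z)\le Ck$, it remains to show that $\int_{I_0}H\le CQ^{-c}$.

We use Kaufman's Fourier argument [22]. Choose $0<s_1<s$ and $0<s_2<\tilde s$ with $s_1+s_2>1$. By (F1) and (F2), $\sigma$ is at most $C$ times a uniformly bi-Lipschitz image of $\mu_\theta$. By Lemma 2, the $1/Q$-grid intervals with $\sigma$-mass above $Q^{-s_1}$ have total mass at most $CQ^{-(s-s_1)(q-1)}$. Delete them, and treat $\tilde\sigma$ likewise with $s_2$. This changes $H$ by at most $CQ^{-c}$.

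Call the remaining measures $\beta_1,\beta_2$. For $B\ge Q$, convolving $\beta_l$ with a bump of width $c/B$ gives a function bounded by $CBQ^{-s_l}$, with integral at most one. Plancherel's theorem gives
$$\int_{|\xi|\le B}|\hat\beta_l|^2\le CBQ^{-s_l}.$$
It follows that $\int_{I_0}|\hat\beta_1(\zeta\xi)|^2d\zeta\le CQ^{-s_1}\max\{1,Q/|\xi|\}$. As $g$ is smooth with integral zero, $|\hat g(\xi)|\le C\min\{|\xi|,1/|\xi|\}$. Therefore
$$\int_{I_0}\|g_{1/Q}*(\beta_1)_\zeta*\beta_2\|_2^2\,d\zeta\le CQ^{-s_1}\int\min\{1,Q^2/\xi^2\}\,|\hat\beta_2(\xi)|^2d\xi\le CQ^{1-s_1-s_2}.$$
The supports are uniformly bounded, so the Cauchy–Schwarz inequality finishes the proof. ∎

### 4) Transfer to the parameter

Fix $\tilde\theta$ and a line $\theta(u)$. Define
$$F_k^{w,v}(u)=E_u[\psi_{2^{-k}}(D_u)\mid w,v],$$
where the conditioning is on $[w]\times[v]$.

We will need to change the law while keeping $D_u$ fixed. Suppose $r_u(w),\tilde r(v)\le C\eta$. For smooth $\Phi$ and any $L\ge1$,
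$$\big|E_{u'}[\Phi(D_u)\mid w,v]-E_{u''}[\Phi(D_u)\mid w,v]\big|\le C\|\Phi'\|_\infty\eta\rho^L+C\|\Phi\|_\infty L|u'-u''|. \tag{10}$$
To see this, truncate the continuations after $L$ symbols, and use (F1) and (F4).

**Lemma 5.** *Fix $A\ge1$ and $u^*$. Let $\Delta=2^{-j}$ be small, let $J=[u^*-A\Delta,u^*+A\Delta]$, and suppose $r_{u^*}(w)\asymp\tilde r(v)\asymp\Delta$. Then, uniformly in $j,w,v$ and $n\ge0$,*
$$\int_J|F^{w,v}_{j+n+1}-F^{w,v}_{j+n}|\,du\le C\exp(-cn^{1/4}).$$

*Proof:* Put $\delta=2^{-j-n}$, $k=\lceil\epsilon n\rceil$ and $\eta=2^k\delta$, where $\epsilon$ is a small constant. The integrand is $|G(u)|$, with $G(u)=E_u[g_\delta(D_u)\mid w,v]$. Since $|w|\le Cj$, (F4) gives $r_u(w)\asymp\Delta$ on $2J$.

First we show that
$$\int_{2J}\mathrm{Prob}_u(|D_u|\le C\eta\mid w,v)\,du\le C(n+1)\eta. \tag{11}$$
The next $C(n+1)$ symbols determine $D_u$ within $\eta$. Cut $2J$ into $n+1$ equal pieces. On each piece, the law of these symbols varies by a bounded factor, by (F4). With the law held fixed, (F5) and Fubini's theorem bound the integral over the piece by $C\eta$. This proves (11).

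Next,
$$\int_J|G|\le\int_{2J}\frac1\eta\int_0^\eta|G(u+x)|\,dx\,du. \tag{12}$$
Fix $u$, and extend $w,v$ to words $\bar w,\bar v$ at scale $\eta$ for this parameter. A pair can contribute to $G(u+x)$ only if $|D_u|\le C\eta$ throughout $[\bar w]\times[\bar v]$. Its conditional probability at $u+x$ is at most $C$ times that at $u$.

By (F1), $\rho^{|\bar w|}\le\eta^\gamma$ for a constant $\gamma\in(0,1]$. So (F3) and (F5) give, on this cylinder,
$$D_{u+x}=D_u+\kappa x+O(\eta^{1+\gamma}),\qquad 0\le x\le\eta,$$
where $\kappa\asymp1$ does not depend on the continuations. Apply (10) with $L=n+1$, and then this expansion. We obtain
$$\int_0^\eta\big|E_{u+x}[g_\delta(D_{u+x})\mid\bar w,\bar v]\big|\,dx\le C\|g_\delta*\nu_{\bar w,\bar v}\|_1+C4^k\big(\rho^n+(n+1)\eta+\eta^\gamma\big),$$
with $\nu_{\bar w,\bar v}$ taken at $u$.

Since $\eta\le2^{k-n}$, the last term is exponentially small in $n$ if $\epsilon$ is small. The first term is at most $C\exp(-cn^{1/4})$ by Lemma 4. Sum over the contributing pairs, and use (11) in (12). The factor $n+1$ is absorbed by decreasing $c$. ∎

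### 5) Finiteness and positivity

Fix words $w_0,v_0$. Near any $u^*$, the function $F_k^{w_0,v_0}$ is a finite mixture of functions $F_k^{w,v}$ covered by Lemma 5. The weights are positive and independent of $k$. So $F_\infty^{w_0,v_0}=\lim_kF_k^{w_0,v_0}$ exists and is finite almost everywhere.

Call $u^*$ a *tie parameter* if $D_{u^*}$ vanishes somewhere on $[w_0]\times[v_0]$. For such a $u^*$, let $w,v$ be the prefixes of tying histories at a small scale $\Delta=2^{-j}$. Then $|D_{u^*}|\le2\Delta$ on $[w]\times[v]$.

Choose the constant $A$ large. By (F5), for every pair of histories in this cylinder, $D_u$ passes through all of $[-\Delta,\Delta]$ as $u$ runs over $J$. Hence there is $c_0>0$, independent of $j$ and $n$, with
$$\int_JE_{u^*}[\psi_{2^{-j-n}}(D_u)\mid w,v]\,du\ge c_0.$$
By Lemma 5, we can fix $n$, independently of $j$, so that $\int_J|F_\infty^{w,v}-F_{j+n}^{w,v}|\le c_0/4$.

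By (10) with $L=j$, replacing $E_{u^*}$ by $E_u$ changes the displayed integral by at most $C4^n(\rho^j+j\Delta)$. So $\int_JF_{j+n}^{w,v}\ge c_0/2$ for large $j$. At least $c_0/4$ of this integral comes from the set where $F_\infty^{w,v}>0$. Since $F_{j+n}^{w,v}\le C2^n/\Delta$, we conclude that
$$\mathrm{Leb}\{u\in J:F_\infty^{w_0,v_0}(u)>0\}\ge c2^{-n}\Delta\quad\text{for all large }j.$$

Thus no tie parameter is a density point of $\{F_\infty^{w_0,v_0}=0\}$. By Lebesgue's density theorem, $F_\infty^{w_0,v_0}>0$ at almost every tie parameter. Density arguments of this kind appear in [23].

Finally,
$$c\,2^k\,\mathrm{Prob}(|D|\le2^{-k-1}\mid w_0,v_0)\le F_k^{w_0,v_0}\le C\,2^k\,\mathrm{Prob}(|D|\le2^{-k}\mid w_0,v_0).$$
There are countably many pairs of words, including the empty pair. Fubini's theorem completes the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 3

By Lemma 1, Theorem 2 and (6), $M(\delta)=O(\delta)$ for almost every $\Theta$. Part (b) follows from (5).

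Part (a) is an almost-everywhere bound in the spirit of Rissanen [24]. Fix a rule.

### 1) An event on which the tie matters

Let Channels $i,j$ compete, with $d_i+d_j>1$. Take long prefixes $w,v$ of histories at a common point in the definition of competition. Define an event $\mathcal E$ as follows:

- the histories of Channels $i,j$ begin with $w,v$;
- those of the $K-1$ channels in that definition begin with a long run of ones;
- all remaining channels are sensed busy.

On $\mathcal E$, exactly $K+1$ channels are sensed free, and $i,j$ have the two smallest beliefs among them. This remains true on a rational box around $\Theta$. So on $\mathcal E$, the loss is at least $(m_j-m_i)^+$ if Channel $i$ is accessed, and at least $(m_i-m_j)^+$ otherwise.

By Theorem 2 and independence, for almost every such $\Theta$ there is an integer $n_0$ with
$$\mathrm{Prob}_\Theta(\mathcal E,\ |D|\le\delta)\ge\delta/n_0\qquad\text{for all }\delta\le1/n_0. \tag{13}$$
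There are countably many choices of $i,j,\mathcal E,n_0$ and the box. Fix one, and let $\mathcal G$ be the set of points of the box that satisfy (13). By Fubini's theorem, it suffices to treat almost every point of $\mathcal G$ on a line $\theta_i(u)$, with the other channels fixed.

### 2) A constant loss at each scale

Let $I$ be a triadic interval of this line inside the box, of length $\delta=3^{-k}$ with $k$ large. Suppose its middle ninth contains a point $u^*\in\mathcal G$. Take any $u_-$ in its left third and any $u_+$ in its right third.

Let $L=\lceil Ck\rceil$, and let $c_3$ be a small constant. Let $\mathcal W$ consist of the most recent $L$ results, on all channels, of the histories in $\mathcal E\cap\{|D_{u^*}|\le c_3\delta\}$. By (F1) and (F5), whenever the last $L$ results lie in $\mathcal W$,
$$m_i-m_j\le-c\delta\ \text{ under }u_-,\qquad m_i-m_j\ge c\delta\ \text{ under }u_+.$$
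On such a record, the two losses of any decision add up to at least $c\delta$. Since $L\delta\le C$, (F4) and (13) give
$$\sum_{W\in\mathcal W}\min\{\mathrm{Prob}_{u_-}(W),\mathrm{Prob}_{u_+}(W)\}\ge c\delta.$$

Consider a slot $t\in(9^k,9^{k+1}]$. The two laws of the first $t-L$ results have Kullback–Leibler divergence at most that of the hidden chains, which is at most $Ct\delta^2\le C$. By the Bretagnolle–Huber inequality, the pointwise minimum of these laws has mass at least $e^{-C}/2$.

By (F1), the joint law of the old and recent results is at least $c$ times their product law. So the expected losses in Slot $t$ under $u_-$ and $u_+$ add up to at least $c\delta^2$.

Let $R_k(u)$ be the regret incurred in the slots $(9^k,9^{k+1}]$. Summing over these slots gives
$$R_k(u_-)+R_k(u_+)\ge2c_4,$$
with $c_4>0$ independent of $k$ and $I$. Since $u_-$ and $u_+$ were arbitrary, $R_k\ge c_4$ throughout at least one outer third of $I$.

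### 3) Summing over scales

Mark one such third in each interval treated above. In every other triadic interval, mark the left third.

For uniformly distributed $u$ in a triadic interval, consider the events that $u$ lies in the marked third of its interval at each finer level. They are independent, and each has probability $1/3$. So almost every $u$ is marked at a fraction $1/3$ of the levels in the limit.

Almost every $u\in\mathcal G$ is also a density point of $\mathcal G$. At such a point, the middle ninth of its level-$k$ interval meets $\mathcal G$ for all large $k$. Therefore
$$R(9^{n+1})\ge(c_4/3-o(1))\,n$$
for almost every $u\in\mathcal G$. Since $R$ is nondecreasing, $\liminf_tR(t)/\ln t>0$. ∎
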